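# A Coupling Threshold for the Doubly Conditional Gibbs Sampler in the Hierarchical Pitman–Yor Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacallado, Favaro, Power and Trippa obtain unbiased posterior estimates under the hierarchical Pitman–Yor process by coupling two copies of their doubly conditional Gibbs sampler. We study the cost of this method on square data arrays whose cells are occupied independently with probability $\rho\in(0,1)$, with nonzero counts that are large but bounded. For all fixed positive values of the prior parameters, the sampler mixes in $O(\log n)$ sweeps, where $n$ is the sample size. Their coupling meets in $O(\log n)$ sweeps if $\rho<1/2$. If $\rho>1/2$, it needs at least $\exp(n^{1/7})$ sweeps from the usual starting points, and so does every coordinatewise coupling. A block coupling restores logarithmic meeting times on these arrays. No such repair exists in general. For every $\varepsilon>0$, and with a discount parameter tending to one, we construct sparse arrays on which the sampler mixes in $O(\log n)$ sweeps while every Markovian coupling needs $\exp(n^{1-\varepsilon})$. In both constructions the data are not drawn from the prior.

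**Keywords:** Bayesian nonparametrics, damage spreading, Gibbs sampling, hierarchical Pitman–Yor process, Markovian coupling, unbiased Monte Carlo estimation.

## 1 Introduction

The hierarchical Pitman–Yor process (Teh, 2006; Teh et al., 2006) is a standard prior for several related discrete distributions. Its predictive probabilities are posterior averages over latent table counts. Bacallado et al. (2021) gave three ways to compute them: i) a *doubly conditional* Gibbs sampler; ii) unbiased estimators in the style of Glynn and Rhee (2014), built from two coupled copies of that sampler; iii) a perfect sampler. They recommend the first two, and they emphasize the freedom that the second leaves in the choice of coupling. They show that their coupled chains meet at a geometric rate, without quantifying the rate. In this paper we show that removing the bias in this way can turn a logarithmic running time into a stretched exponential one, and we examine how much a better coupling can recover.

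### 1.1 The hierarchical Pitman–Yor process

Let $\mu\sim PY(\nu,\theta_0,\beta_0)$ with $\nu$ nonatomic and, given $\mu$, let $\mu_1,\dots,\mu_R$ be independent $PY(\mu,\theta,\beta)$ processes. Throughout, the masses $\theta,\theta_0$ are positive and the discounts $\beta,\beta_0$ lie in $(0,1)$. A sample is drawn from each $\mu_r$. In the language of the Chinese Restaurant Franchise, the data form an $R\times I$ array $\mathbf n$, where $n_{r,i}$ customers of restaurant $r$ eat dish $i$. We write $n=\sum n_{r,i}$.

We regard restaurants and dishes as the *vertices* of a bipartite graph, whose *edges* $e=(r,i)$ are the occupied cells, those with $n_e>0$. The latent variable $k_e\in\{1,\dots,n_e\}$ counts the tables in restaurant $r$ that serve dish $i$. The *margins* of the array $\mathbf k$ are $x_v=\sum_{e\ni v}k_e$, and its total is $k=\sum_r x_r=\sum_i x_i$. With $(x)_j$ denoting the rising factorial, the posterior is
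$$p(\mathbf k\mid\mathbf n)\propto\frac{\prod_r(\theta/\beta)_{x_r}\prod_i(1-\beta_0)_{x_i-1}}{(\theta_0)_k}\prod_e f(n_e,k_e)\beta^{k_e}.$$
Here $f(1,1)=1$, $f(\ell,j)=0$ unless $1\le j\le\ell$, and
$$f(\ell+1,j)=f(\ell,j-1)+(\ell-\beta j)f(\ell,j).$$

### 1.2 The doubly conditional Gibbs sampler and its couplings

A *sweep* $\mathbf k\to\mathbf k'$ of the sampler has two steps.

1. Draw independent variables $Z_r\sim\mathrm{Gamma}(x_r+\theta/\beta)$, $Z_i\sim\mathrm{Gamma}(x_i-\beta_0)$ and $Z_+\sim\mathrm{Gamma}(\theta_0+I\beta_0)$. Set $S=Z_++\sum_iZ_i$, $G_r=Z_r$, $D_i=Z_i/S$ and $D_+=Z_+/S$.
2. With $y_e=G_rD_i$, draw the cells independently from
$$\Pr(k'_e=j)\propto f(n_e,j)(\beta y_e)^j.\tag{1.1}$$

Tildes refer to a second copy of the chain. We consider the following couplings.

- A coupling is *Markovian* if, given the joint past, each copy performs a correct sweep. The joint law of the two sweeps may depend arbitrarily on the past.
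- A Markovian coupling is *coordinatewise* if, given the past, the pairs $(Z_v,\tilde Z_v)$ and $(Z_+,\tilde Z_+)$ are independent and, given these too, the pairs $(k'_e,\tilde k'_e)$ are independent with marginals (1.1). Each pair may be coupled in any way, for instance maximally.
- The *gamma-sum coupling* is the coordinatewise coupling of Bacallado et al. (2021, Section 2.3). It sets $Z_+=\tilde Z_+$. Of $Z_v$ and $\tilde Z_v$, the one with the larger shape equals the other plus $|x_v-\tilde x_v|$ independent exponentials. The cells are drawn by inversion from common uniforms.
- The *block coupling* with threshold $L$ agrees with the gamma-sum coupling, except that when $\sum_v(x_v-\tilde x_v)^2\le LR$ it draws the whole vectors $Z,\tilde Z$ from a maximal coupling.

We write $\Delta=x-\tilde x$ and $\Lambda=\sum_v|\Delta_v|$. The meeting time $\tau$ is the first time at which $\mathbf k=\tilde{\mathbf k}$.

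### 1.3 Contributions

On random arrays with large bounded counts, we show that the gamma-sum coupling has a sharp transition when half of the cells are occupied. The location of the transition does not depend on the prior parameters, and the sampler mixes rapidly on both sides of it. No coordinatewise coupling can move the transition to a higher density, whereas the block coupling removes it. We then show that, when $\beta$ tends to one, there are sparse arrays on which all Markovian couplings fail.

The mechanism is as follows. If a fraction $\rho$ of the cells is occupied, one extra table in a margin produces on average $\rho$ extra tables at the next sweep. Each of these appears in two margins, so isolated discrepancies multiply by $2\rho$. Discrepancies of opposite signs cancel on average, which allows rapid mixing, but a coupling has to eliminate every one of them.

The closest positive result is due to Ceriani et al. (2024). For blocked Gibbs samplers with Gaussian targets, including crossed random effects models, they prove that suitable couplings meet within the relaxation time, up to logarithmic factors. Theorem 2.2 shows that this can fail for every Markovian coupling in a crossed model with discrete latent variables. Our block coupling follows the two-step design of that paper, of Roberts and Rosenthal (2002) and of Biswas et al. (2022). The last authors observed numerically that coordinatewise maximal couplings can scale poorly.

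On the negative side, Kumar and Ramesh (2001) proved that Markovian couplings of the Jerrum–Sinclair chain can need exponential time although the chain mixes in polynomial time. Like them, we show that a distance between the copies drifts away from zero under every coupling in a class. Bou-Rabee et al. (2026) show that Markovian couplings miss the optimal asymptotic total variation decay of kinetic Langevin dynamics. Bernard et al. (2010) identified the growth of discrepancies, known as damage spreading, as an obstacle to coupling in spin glasses and hard spheres. We know of no earlier lower bound of this kind for a Bayesian nonparametric sampler.

Section 2 states the results and their consequence for unbiased estimation. Section 3 proves rapid mixing, Section 4 bounds the meeting times, and Section 5 discusses what remains open.

## 2 Coupled Gibbs samplers on random arrays

Let $R=I=N$, and let each cell be occupied independently with probability $\rho$. The theorems hold for a set of occupancy patterns whose probability tends to one as $N\to\infty$. The probabilities and expectations inside them refer to the sampler alone. We say that the sampler *mixes rapidly* if, from every initial state, its law after $C\log n$ sweeps is within $1/n$ of $p(\mathbf k\mid\mathbf n)$ in total variation. The constant $C$ never depends on $N$.

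### 2.1 Dense arrays

**Theorem 2.1.** *Fix $\theta,\theta_0>0$ and $\beta,\beta_0,\rho\in(0,1)$. There is $m_0=m_0(\rho,\beta)\ge2$ such that, for every fixed $m\ge m_0$, the following statements hold for all choices of counts $n_e\in[m_0,m]$ in the occupied cells.*

*(a) The sampler mixes rapidly.*

*(b) If $\rho<1/2$, the gamma-sum coupling has $\mathbb E\tau\le C\log n$ from every pair of states.*

*(c) If $\rho>1/2$, every coordinatewise coupling started with $\Lambda\ge N$ satisfies*
$$\Pr\{\tau\le\exp(n^{1/7})\}\le\exp(-n^{1/7}).$$

*(d) For a sufficiently large constant $L$, the block coupling has $\mathbb E\tau\le C\log n$ from every pair of states.*

The condition $\Lambda\ge N$ has probability $1-o(1)$ whenever one initial state is produced by a sweep independent of the other state (see Section 3.1). It therefore covers the usual lagged initializations.

### 2.2 Sparse arrays

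**Theorem 2.2.** *Fix $\theta,\theta_0>0$ and $\beta_0,\varepsilon\in(0,1)$. There is $\gamma\in(0,1/2)$ such that the following statements hold when $\rho=N^{\gamma-1}$, $\beta=1-50\rho^2/9$, and $n_e=3$ in every occupied cell.*

*(a) The sampler mixes rapidly.*

*(b) Every Markovian coupling started with $\Lambda\ge N$ satisfies*
$$\Pr\{\tau\le\exp(n^{1-\varepsilon})\}\le\exp(-n^{1-\varepsilon}).$$

The exponent is nearly optimal. On these arrays a sweep returns the minimal state with probability at least $e^{-Cn}$, so even independent copies meet in expected time $e^{O(n)}$. The Markovian assumption cannot be dropped, since by (a) the maximal coupling of trajectories (Griffeath, 1975) meets in logarithmic time.

### 2.3 Unbiased estimation

Consider either of the two Glynn–Rhee constructions in Bacallado et al. (2021), with test function $h(\mathbf k)=k_e$. The estimator is
$$\hat h_e=\sum_{t=0}^T w_tH_{e,t},\qquad w_t=1/\Pr(T\ge t),$$
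where $T$ is independent of the chains. In both constructions, for each $t\ge1$, the vector $(H_{e,t})_e$ is distributed as the difference between two states after $t-1$ coupled sweeps. The coupled sweeps start from a fixed state and an independent update of it.

We assume that almost surely $H_{e,t}=0$ for all large $t$, as holds for the gamma-sum coupling. We also assume that $(w_t)$ is convex. This covers the shifted geometric truncation used by Bacallado et al. (2021) and the tails $\Pr(T\ge t)=t^{-c}$ with $c>1$.

**Corollary 2.3.** *Take a coupling covered by Theorem 2.1(c) and let $t_*=\lfloor\exp(n^{1/7})\rfloor$, or one covered by Theorem 2.2(b) and let $t_*=\lfloor\exp(n^{1-\varepsilon})\rfloor$. Under the assumptions above, for large $N$,*
$$\max_e\operatorname{Var}(\hat h_e)\ge\frac1{8n}\Big(\frac{t_*}{\mathbb ET}-1\Big).$$

*Proof.* We use the variance identity of Rhee and Glynn (2015). Put $B_{e,t}=\sum_{s\ge t}H_{e,s}$. Summation by parts gives
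$$\hat h_e=B_{e,0}+\sum_{t\ge1}B_{e,t}\{w_t\mathbb 1(T\ge t)-w_{t-1}\mathbb 1(T\ge t-1)\}.$$
The terms in braces are centred and orthogonal, with variances $w_t-w_{t-1}$. Hence $\operatorname{Var}(\hat h_e)\ge\sum_t(w_t-w_{t-1})\mathbb EB_{e,t}^2$. Since $H_{e,t}^2\le2B_{e,t}^2+2B_{e,t+1}^2$ and $(w_t)$ is convex, this is at least $\frac14\sum_t(w_t-w_{t-1})\mathbb EH_{e,t}^2$.

For $1\le t\le t_*$ the two states differ with probability at least $1/2$, so $\sum_e\mathbb EH_{e,t}^2\ge1/2$. There are at most $n$ edges, and $w_{t_*}\ge t_*/\mathbb ET$ by Markov's inequality. ∎

Thus either the cost or the variance is stretched exponential. The estimators of Jacob et al. (2020) run until the chains meet, so with the same couplings they cost at least $t_*$ sweeps with probability $1-o(1)$.

## 3 Convergence of the Gibbs sampler

### 3.1 Notation and conditional distributions

Put $d=\rho N$, and define
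$$(\kappa,a)=\Big(\frac1{1-\rho},\ \rho\Big)\ \text{ in the dense case},\qquad(\kappa,a)=\Big(\frac53,\ \frac8{15}\Big)\ \text{ in the sparse case}.$$
Let $y_*=\kappa\rho$, and set $m=3$ in the sparse case.

We fix a small $\eta>0$. A vertex is *typical* if $|x_v/(\kappa d)-1|\le\eta$, and a state is typical if all its vertices are. Both $\eta$ and the constants implicit in $O(\eta)$ depend only on $\rho$ in the dense case, and are absolute in the sparse case. In particular, $\eta$ is chosen before $m_0$. Other constants $c,C>0$ may depend on all fixed quantities, and $N$ is taken large last. For vectors, $|\cdot|$ is the Euclidean norm.

For a function $g$ on the $2N$ vertices, let $(Wg)_v=d^{-1}\sum_{w\sim v}g_w$. Let $(\Pi g)_v$ be the average of $g$ over the side opposite to $v$, and put $W_0=W-\Pi$. By the Chernoff and matrix Bernstein inequalities (Tropp, 2012), with probability $1-o(1)$,
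$$\deg v=d+O(d^{2/3})\ \text{ for all }v,\qquad\|W_0\|_{2\to2}=o(1).\tag{3.1}$$
We assume (3.1) from now on. Since $\|W_0\|_{\infty\to\infty}\le3$, interpolation gives $\|W_0\|_{p\to p}=o(1)$ for each fixed $p\in[2,\infty)$.

Let $M_e(y)$ and $V_e(y)$ be the mean and variance of (1.1) at $y_e=y$. Then $dM_e/d\log y=V_e$, and both functions are bounded and Lipschitz in $\log y$.

**Lemma 3.1.** *Fix $\beta$ and put $B=2/(1-\beta)$. Then $M_e(y)\le y+B$ for all $y$ and $n_e$. As $n_e\to\infty$, $M_e(y)\to1+y$ and $V_e(y)\to y$ uniformly on bounded sets.*

*Proof.* Let $q_{\ell,j}=j!\beta^jf(\ell,j)$, so that $q_{\ell+1,j}=(\ell-\beta j)q_{\ell,j}+\beta jq_{\ell,j-1}$. We prove by induction on $\ell$ that
$$q_{\ell,j+1}\le c_jq_{\ell,j}\quad(j\ge1),\qquad c_j=1+B/j.$$
The case $\ell=1$ is trivial. For $j=\ell$, we have $q_{\ell+1,\ell+1}/q_{\ell+1,\ell}=\beta B/\ell\le c_\ell$. For $j<\ell$, the induction hypothesis gives
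$$q_{\ell+1,j+1}\le c_j(\ell-\beta j)q_{\ell,j}+\beta(j+1-c_j)q_{\ell,j}.$$
This suffices if $j+1\le c_j$, which includes $j=1$. Otherwise use $q_{\ell,j}\le c_{j-1}q_{\ell,j-1}$ and $(j+1-c_j)c_{j-1}\le jc_j$. The last inequality is equivalent to $B(B-1)\ge0$.

The law (1.1) with $n_e=\ell$ is $P_j\propto q_{\ell,j}y^j/j!$. Therefore
$$(j+1-B)P_{j+1}\le(j+1)P_{j+1}/c_j\le yP_j,$$
and summing over $j$ gives $M_e(y)\le y+B$.

Finally, $q_{\ell,j}/\ell!$ is the coefficient of $z^\ell$ in $\{1-(1-z)^\beta\}^j$ (Pitman, 2006). Expanding the power shows that $q_{\ell,j}/q_{\ell,1}\to j$. As $q_{\ell,j}/q_{\ell,1}\le(1+B)^{j-1}$, dominated convergence shows that $k'_e-1$ converges with its moments to a Poisson$(y)$ variable, uniformly for bounded $y$. ∎

In the sparse case $1-\beta=2y_*^2$. The weights of $j=1,2,3$ are proportional to $(1-\beta)(2-\beta)$, $3(1-\beta)\beta y$ and $\beta^2y^2$. For $y=y_*e^s$ with $s$ bounded, it follows that $M_e(y)=M_*(s)+O(\rho)$ and $V_e(y)=M_*'(s)+O(\rho)$, where
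$$M_*(s)=1+2q,\qquad M_*'(s)=4q(1-q),\qquad q=\frac{e^{2s}}{2+e^{2s}}.$$
We have $M_*(0)=\kappa$, $M_*'(0)=a\kappa$ and $0<M_*'/M_*\le3/5$.

In both cases, taking $m_0$ large in the dense one,
$$M_e(y)=\kappa+O(\eta),\qquad V_e(y)=a\kappa+O(\eta)\qquad\text{if }|\log(y/y_*)|\le10\eta.\tag{3.2}$$
Moreover, on any fixed bounded range of $\log(y/y_*)$,
$$V_e(y)\ge c,\qquad\Pr(k'_e=1)\ge c.\tag{3.3}$$

Call the gamma draw *regular* if all the $Z_v$, $Z_+$ and $S$ are within a factor $1\pm d^{-1/3}$ of their means. From any state, this fails with probability at most $\exp(-cd^{1/3})$. All margins are of order $d$, so (3.3) applies at $y=x_rx_i/k$, and at $y=y_e$ after a regular draw.

After a regular draw, each $x'_v$ is thus a sum of bounded independent variables with total variance at least $cd$. Its atoms are $O(d^{-1/2})$ by the Berry–Esseen theorem. This proves the remark following Theorem 2.1.

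### 3.2 Localization of the margins

**Lemma 3.2.** *Let $1\le J\le N$ be an integer. From any state, outside an event of probability $\exp(-cJd^{1/3})$, all but $O((J-1)d)$ vertices satisfy*
$$x'_v=\sum_{w\sim v}M_{vw}(x_vx_w/k)+O(d^{2/3}).\tag{3.4}$$

*Proof.* Consider the events $|Z_v/x_v-1|>d^{-1/3}$ and $|x'_v-\mathbb E(x'_v\mid Z)|>d^{2/3}$. Each has probability at most $\exp(-cd^{1/3})$, conditionally on $Z$ in the second case. Events of the first kind are independent. Given $Z$, those of the second kind are independent within each side of the graph.

The probability that $J$ events occur in one of these three families is at most $3(2Ne^{-cd^{1/3}})^J$. Also, $|S/k-1|\le d^{-1/3}$ except with probability $\exp(-cNd^{1/3})$. When this holds, each event that occurs invalidates (3.4) at no more than $O(d)$ vertices. ∎

**Lemma 3.3.** *In the dense case, with $m_0$ large, there is a constant $t_0$ such that, from any initial state and at any time $t\ge t_0$, the state is typical except with probability $\exp(-cd^{1/3})$.*

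*Proof.* By the Markov property it suffices to treat $t=t_0$. We may assume that (3.4) holds at all vertices and sweeps. Fix a small $\epsilon>0$. By Lemma 3.1, for large $m_0$ we have $M_e(y)\le(1+\epsilon)(1+y)$ for all $y$, and $M_e(y)\ge(1-\epsilon)(1+y)$ for $y\le5\kappa^2$.

Put $b_v=x_v/d$ and $\lambda_v=\sum_{w\sim v}x_w/k$. Then
$$(1-\epsilon)(1+\lambda_vb_v)-o(1)\le b'_v\le(1+\epsilon)(1+\lambda_vb_v)+o(1).$$
The upper bound always holds. The lower bound holds if $b_v\le2\kappa$ and $b_w\le2\kappa$ for all but $o(N)$ vertices $w$.

By (3.1), in every state, $\lambda_v=\rho+d(W_0x)_v/k=\rho+o(1)$ at all but $o(N)$ vertices. The map $b\mapsto1+\rho b$ is a contraction with fixed point $\kappa$. After a bounded number of sweeps, the upper bound therefore gives $b_v\le\kappa+O(\epsilon)$ at all but $o(N)$ vertices. After boundedly many more, the lower bound gives $b_v=\kappa+O(\epsilon)$ at all but $o(N)$ vertices.

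Since all the $b_v$ are bounded, from then on $\lambda_v=\rho+O(\epsilon)$ at *every* vertex. Repeating the two stages gives $b_v=\kappa+O(\epsilon)$ everywhere. The constants in $O(\epsilon)$ depend only on $\rho$, so we can choose $\epsilon$ in terms of $\rho$ and $\eta$. ∎

**Lemma 3.4.** *In the sparse case, the conclusion of Lemma 3.3 holds with $t_0=\lceil\log d\rceil$. Moreover, if $K>0$ is fixed and $\gamma(K+2)<1$, then at any time $t\ge t_0$ there are at most $Nd^{-K}$ atypical vertices, except with probability $\exp(-Nd^{-K-2})$.*

*Proof.* Put $u_v=\log\{x_v/(\kappa d)\}$ and $u_0=\log\{k/(\kappa dN)\}$. These are bounded, and $e^{u_0}$ is the average of $e^{u_v}$ over either side. Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability on the vertices, with $p\ge2$ fixed. Let $\mathcal D(u)$ be the $L^p$ distance from $u$ to the functions that are constant on each side. Put
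$$\varrho=d^{-1/3}+\{(J-1)d/N\}^{1/p}.$$

Write $g_s(w)=M_*(s+u_w-u_0)/\kappa$. On the event of Lemma 3.2, $u'_v=\log(Wg_{u_v})_v$ up to an error of norm $C\varrho$.

The operator $W_0$ sends bounded functions that are constant on each side to $O(d^{-1/3})$. Hence $W_0g_s$ and $W_0\partial_sg_s$ have norms at most $o(1)\mathcal D(u)+Cd^{-1/3}$. The same bound holds for $\sup_s|W_0g_s|$, with $s$ in a bounded interval, by the fundamental theorem of calculus and Minkowski's inequality. Therefore
$$u'_v=F_v(u_v)+\mathrm{err}_v,\qquad F_v(s)=\log(\Pi g_s)_v,\qquad\|\mathrm{err}\|_p\le o(1)\mathcal D(u)+C\varrho.$$

The function $F_v$ depends only on the side of $v$, and it is $3/5$-Lipschitz. It differs from $\log(M_*/\kappa)$ by at most $C\|u-u_0\|_1\le C\mathcal D(u)$. It follows that
$$\mathcal D(u')\le(3/5+o(1))\mathcal D(u)+C\varrho,\qquad\|u'\|_p\le\tfrac35\|u\|_p+C\mathcal D(u)+C\varrho.$$
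After $t_0$ sweeps, $\|u\|_p\le C(2/3)^{t_0}+C\varrho\le C\varrho$, except with probability $t_0\exp(-cJd^{1/3})$.

Taking $J=1$ and $p>3/\gamma$ gives $\max_v|u_v|=o(1)$, which is the first claim. For the second, take $J=\lceil Nd^{-K-2}\rceil$ and $p=3K+3$. Markov's inequality then bounds the number of atypical vertices by $CNd^{-K-1}$. ∎

### 3.3 Proof of rapid mixing

We prove Theorems 2.1(a) and 2.2(a) together. The transport argument is adapted from analyses of the proximal sampler (Chen et al., 2022) and of Gibbs samplers with log-concave targets (Ascolani et al., 2024).

The marginal posterior density of $(G,D)$ is proportional to
$$D_+^{\theta_0+N\beta_0-1}\prod_rG_r^{\theta/\beta-1}e^{-G_r}\prod_iD_i^{-1-\beta_0}\prod_e\sum_jf(n_e,j)(\beta G_rD_i)^j,$$
where $D_+=1-\sum_iD_i$. Use the coordinates $z_r=G_r/(\kappa d)$ and $z_i=ND_i$, and define the convex set
$$\mathcal K=\{z:\ |z_v-1|\le3\eta\text{ for all }v,\ \ 0<D_+\le d^{-3/4}\}.$$
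The second derivative of the negative log-density in the direction $(z_v\sigma_v)_v$ is
$$\sum_e\{M_e(\sigma_r^2+\sigma_i^2)-V_e(\sigma_r+\sigma_i)^2\}+O(|\sigma|^2)+(\theta_0+N\beta_0-1)\frac{\hat\sigma^2}{D_+^2},$$
where $\hat\sigma=\sum_iD_i\sigma_i$.

Let $\bar\sigma_R$ and $\bar\sigma_I$ be the averages of $\sigma$ over the two sides. By (3.1) and (3.2), on $\mathcal K$ the first sum equals
$$\kappa d\{(1-a+O(\eta))|\sigma|^2-2aN\bar\sigma_R\bar\sigma_I\}.$$
Since $\sqrt N|\hat\sigma-\bar\sigma_I|\le3\eta|\sigma|$, we have $2N|\bar\sigma_R\bar\sigma_I|\le O(\eta)|\sigma|^2+N\hat\sigma^2/\eta$. The last term of the second derivative is at least $cNd^{3/2}\hat\sigma^2$, which absorbs $\kappa dN\hat\sigma^2/\eta$. As $a<1$, the negative log-density is $\lambda$-strongly convex on $\mathcal K$, with $\lambda=cd$.

Let $Q_z$ be the law of $\mathbf k'$ given $z$. The variances $V_e$ are bounded, so for $z,z'\in\mathcal K$,
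$$\mathrm{KL}(Q_z\|Q_{z'})\le C\sum_e\log^2(y_e/y'_e)\le\tfrac12\lambda'|z-z'|^2,\qquad\lambda'=Cd.$$

Let $\pi$ be the posterior of $z$ conditioned on $\mathcal K$, and let $\alpha$ be a law with $\mathrm{KL}(\alpha\|\pi)<\infty$. Take a quadratic optimal coupling $(z_0,z_1)$ of $\alpha$ and $\pi$, and let $\alpha_s$ be the law of $z_s=(1-s)z_0+sz_1$. Displacement convexity for $\lambda$-strongly log-concave laws (McCann, 1997; Villani, 2003, Theorem 5.15) states that
$$\mathrm{KL}(\alpha_s\|\pi)\le(1-s)\mathrm{KL}(\alpha\|\pi)-\tfrac12\lambda s(1-s)\mathbb E|z_0-z_1|^2.$$

Draw $\mathbf k'\sim Q_{z_0}$, and compare the law of $(z_s,\mathbf k')$ with $\pi(dz)Q_z$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\alpha Q\|\pi Q)\le\mathrm{KL}(\alpha_s\|\pi)+\tfrac12\lambda's^2\,\mathbb E|z_0-z_1|^2.$$
With $s=\lambda/(\lambda+\lambda')$, the right side is at most $(1-s)\mathrm{KL}(\alpha\|\pi)$.

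Consider the sampler whose first step is conditioned on $z\in\mathcal K$. That step does not increase relative entropy, so each sweep contracts the relative entropy to $\pi Q$ by a constant factor. Its initial value is at most $Cn\log N$. This restricted sampler is therefore within $1/(2n)$ of $\pi Q$ after $C\log n$ sweeps.

A regular draw from a typical state lies in $\mathcal K$. By Lemmas 3.3 and 3.4, the original sampler can be made to agree with the restricted one for $C\log n$ sweeps from time $t_0$, except with probability $\exp(-cd^{1/3})$. Applied to a stationary start, the same lemmas show that $\mathcal K$ has posterior probability at least $1-\exp(-cd^{1/3})$. This proves rapid mixing. ∎

## 4 Evaluation of the meeting times

Sections 4.1 and 4.2 concern the dense case. Put
$$Y_v=\kappa d\log(Z_v/\tilde Z_v),\qquad Y_0=\kappa d\log(S/\tilde S),\qquad\zeta_e=k'_e-\tilde k'_e.$$
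Then $\Delta'_v=\sum_{e\ni v}\zeta_e$. Under a coordinatewise coupling, the $\zeta_e$ are independent given $(Z,\tilde Z)$, with means
$$\bar\zeta_e=\frac{\bar V_e}{\kappa d}(Y_r+Y_i-Y_0),\tag{4.1}$$
where $\bar V_e$ is a value of $V_e$ between $y_e$ and $\tilde y_e$. After regular draws, $c\le\bar V_e\le C$. If both states are also typical, then $\bar V_e=a\kappa+O(\eta)$.

We shall use the following fact twice. For positive numbers $s_j,\tilde s_j$,
$$\log\frac{\sum_js_j}{\sum_j\tilde s_j}=\sum_jp_j\log\frac{s_j}{\tilde s_j},\qquad\sum_jp_j=1,\qquad0\le p_j\le\frac{\max(s_j,\tilde s_j)}{\sum_l\min(s_l,\tilde s_l)}.\tag{4.2}$$
To see this, integrate the derivative of $t\mapsto\log\sum_js_j^t\tilde s_j^{1-t}$ over $[0,1]$.

### 4.1 The gamma-sum and block couplings

Run the gamma-sum coupling from two typical states. The variables $\Gamma_v=Z_v-\tilde Z_v$ are independent, with $\mathbb E\Gamma_v=\Delta_v$ and $\mathbb E|\Gamma_v|=\operatorname{Var}\Gamma_v=|\Delta_v|$. Put $\bar\Gamma=N^{-1}\sum_i\Gamma_i$. After regular draws, (4.1) becomes
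$$\bar\zeta_e=\frac ad(\Gamma_r+\Gamma_i-\bar\Gamma)+\frac{O(\eta)}d(|\Gamma_r|+|\Gamma_i|+|\bar\Gamma|).\tag{4.3}$$
The laws (1.1) increase stochastically in $y_e$, so each $\zeta_e$ has a fixed sign given the gamma variables. Its conditional absolute mean is $|\bar\zeta_e|$, and its conditional variance is at most $m|\bar\zeta_e|$. Irregular draws contribute $o(1)$ to all the expectations below.

*Proof of Theorem 2.1(b).* Put $\Xi=|k-\tilde k|\le\Lambda$. Summing (4.3), with and without absolute values, gives
$$\mathbb E\Lambda'\le(2a+O(\eta))\Lambda+3\Xi+C\sqrt\Lambda+o(1),$$
$$\mathbb E\Xi'\le a\Xi+O(\eta)\Lambda+C\sqrt\Lambda+o(1).$$
Since $a=\rho<1/2$, the function $\Phi=\Lambda+12\Xi$ satisfies $\mathbb E\Phi'\le(1-c)\Phi+C$.

By Lemma 3.3, from any initial pair we then have $\mathbb E\Phi\le C$ after $C\log N$ sweeps. At that time $\Lambda$ is bounded by a constant with probability at least $1/2$.

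From such a pair, with probability at least $1/2$, the draws are regular and $\sum_v|\Gamma_v|\le C$. Then $\max_e|\bar\zeta_e|\le C/N$ and $\sum_e|\bar\zeta_e|\le C$, so all cells agree with probability at least $\prod_e(1-|\bar\zeta_e|)\ge c$. Every stretch of $C\log N$ sweeps thus produces a meeting with probability bounded below. ∎

*Proof of Theorem 2.1(d).* By (4.3), the conditional mean of $\Delta'$ is $a(\Gamma+W\Gamma-\bar\Gamma\mathbf 1)$, up to an error of norm $O(\eta)|\Gamma|$. The vector $\Delta$ has the same average on both sides, so this linear map sends $\Delta$ to $a(\Delta+W_0\Delta)$. Since $\mathbb E|\Gamma-\Delta|^2=\Lambda\le\sqrt{2N}|\Delta|$, we obtain
$$\mathbb E|\Delta'|\le(a+O(\eta))|\Delta|+C\sqrt\Lambda+o(1)\le(1-c)|\Delta|+C\sqrt N.$$
For large $L$, the event $|\Delta|^2\le LN$ therefore occurs within $C\log N$ sweeps with probability at least $1/2$.

When it does, the relative entropy between the laws of $Z$ and $\tilde Z$ is at most $C|\Delta|^2/d\le CL$. A maximal coupling succeeds with probability at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6), and the chains then meet. We conclude as in (b). ∎

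### 4.2 Coordinatewise couplings

We prove Theorem 2.1(c). Call an event *negligible* if its conditional probability is $O(\exp(-N^{0.3}))$.

**Lemma 4.1.** *Let $X_j$ be at most $2N$ independent variables with $\mathbb EX_j^2\le N^C$ and*
$$\Pr(|X_j-\mathbb EX_j|>CN^{2/3})\le\exp(-cN^{1/3}).$$
*Let $\phi_j$ be $C$-Lipschitz functions vanishing at zero. Outside a negligible event, $\sum_j\phi_j(X_j)$ differs from its mean by $o(N+\sum_j\mathbb E|X_j|)$.*

*Proof.* Clip each $X_j$ to within $CN^{2/3}$ of its mean. This changes the sum only on a negligible event, and changes its mean by $o(1)$. Each term now has range $O(N^{2/3})$, and hence variance at most $CN^{2/3}(\mathbb E|X_j|+1)$. Apply Bernstein's inequality with deviation $N^{-0.01}(N+\sum_j\mathbb E|X_j|)$. ∎

The next lemma uses the integrality of the table counts. Put $\omega_v=\sum_{e\ni v}|\bar\zeta_e|$.

**Lemma 4.2.** *After regular draws, $\mathbb E(|\Delta'_v|\mid Z,\tilde Z)\ge\min\{(1-\eta)\omega_v,\ c\}$.*

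*Proof.* Condition on $(Z,\tilde Z)$ and let $q_e=\Pr(\zeta_e\ne0)$. If $\sum_{e\ni v}q_e\le\eta$, the event that exactly one $\zeta_e$ is nonzero contributes at least $(1-\eta)\omega_v$.

Otherwise we find a partial sum whose atoms are all at most $1-c$. If some $q_e\ge\eta/2$, take $\zeta_e$ itself. Indeed, by (3.3) each of $\zeta_e\le0$ and $\zeta_e\ge0$ has probability at least $c$. If all $q_e<\eta/2$, take a subfamily with $\sum q_e\in[\eta/2,\eta]$. Its sum is zero with probability at least $1-\eta$, and nonzero with probability at least $(1-\eta)\eta/2$.

Adding independent terms cannot increase the largest atom, so $\Pr(\Delta'_v\ne0)\ge c$. ∎

Consider one sweep from a pair with $\Lambda\ge\delta'N$, where $\delta'>0$ is fixed. The constants below do not depend on $\delta'$, which affects only how large $N$ must be. We discard negligible events throughout, including irregular draws.

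Let $A=\sum_v|Y_v|$ and $U=\{v:\Delta_v\ne0\}$, so that $|U|\le\Lambda$. The mean of the logarithm of a gamma variable is the digamma function of its shape. Hence $\Delta_v=\chi_v\mathbb EY_v$ for numbers $\chi_v\in[c,C]$, with $\chi_v=1+O(\eta)$ if both states are typical. Since $\sum_r\Delta_r=\sum_i\Delta_i$, Lemma 4.1 applied to the $Y_v$ gives
$$A\ge c\Lambda,\qquad\sum_r\chi_rY_r-\sum_i\chi_iY_i=o(A),\qquad\sum_{v\in U}|Y_v|\ge\sum_{v\in U}\frac{|\Delta_v|}{\chi_v}-o(A).\tag{4.4}$$
Applied conditionally to the $\Delta'_v$, one side at a time, it gives
$$\Lambda'\ge(1-o(1))\,\mathbb E(\Lambda'\mid Z,\tilde Z)-o(N).\tag{4.5}$$
Finally, $\kappa d\log(Z_+/\tilde Z_+)=O(N^{2/3})$, so (4.2) implies, for every real $b$,
$$|Y_0-b|\le\frac CN\Big(\sum_i|Y_i-b|+|b|\Big)+o(1).\tag{4.6}$$

**Step 1: the distance shrinks by at most a constant factor.** Define $s$ by $sN=\sum_v\min(\omega_v,1)$. We claim that $sN\ge c\min(A,N)$. We may assume that $s$ is below a small constant.

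Since $\rho>1/2$, two vertices on the same side have at least $cN$ common neighbours. By (4.1), such vertices satisfy $|Y_v-Y_{v'}|\le C(\omega_v+\omega_{v'})$.

Let $U_0=\{v:\omega_v\le1\}$. This set omits at most $sN$ vertices, so every vertex has at least $d/2$ neighbours in it. Choose a restaurant $r_0$ and a dish $i_0$ with $\omega_{r_0},\omega_{i_0}\le s$. Then
$$\sum_{i\in U_0}|Y_i-Y_{i_0}|\le CsN.\tag{4.7}$$
Sum the inequality $|Y_r+Y_{i_0}-Y_0|\le|Y_r+Y_i-Y_0|+|Y_i-Y_{i_0}|$ over the edges with $i\in U_0$, and then repeat the argument with the sides exchanged. This yields
$$\sum_r|Y_r-(Y_0-Y_{i_0})|\le CsN,\qquad\sum_i|Y_i-(Y_0-Y_{r_0})|\le CsN.\tag{4.8}$$

Comparing the second bound with (4.7) gives $|Y_0-Y_{r_0}-Y_{i_0}|\le Cs$. Hence $\sum_i|Y_i-Y_{i_0}|\le CsN$, and in particular $N|Y_{i_0}|\le A+CsN$. The first bound in (4.8), together with (4.6) at $b=Y_{i_0}$, now gives $\sum_r|Y_r|\le CsN+o(A)$. The middle relation in (4.4) then gives $N|Y_{i_0}|\le CsN+o(A)$. Altogether $A\le CsN+o(A)$, which proves the claim.

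By Lemma 4.2, (4.4) and (4.5), there are constants $c_1,c_2\in(0,1)$ such that
$$\Lambda'\ge c_1\min(A,N)\ge c_2\min(\Lambda,N).\tag{4.9}$$

**Step 2: small distances do not shrink.** Suppose that both states are typical and $\Lambda\le\delta N$, for a small constant $\delta\le c_1$. We claim that $\Lambda'\ge\Lambda$.

If $A\ge\Lambda/c_1$, this follows from (4.9). Otherwise $A\le C\Lambda$, and (4.6) gives $|Y_0|\le C\Lambda/N\le C\delta$. For $v\in U$, (4.1) implies
$$\mathbb E(|\Delta'_v|\mid Z,\tilde Z)\ge\Big|\sum_{e\ni v}\bar\zeta_e\Big|\ge(a-O(\eta))|Y_v|-C\delta.$$
For $w\notin U$, keeping only the edges from $w$ to $U$ gives
$$\omega_w\ge\frac{a-O(\eta)}d\sum_{v\in U,\,v\sim w}|Y_v|-C\delta(|Y_w|+|Y_0|).$$
The right side is at most $C\delta$, which is below the constant $c$ in Lemma 4.2 when $\delta$ is small. Each $v\in U$ has at least $(1-C\delta)d$ neighbours outside $U$. Summing over all vertices and using (4.4), we obtain
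$$\mathbb E(\Lambda'\mid Z,\tilde Z)\ge(2a-O(\eta)-C\delta-o(1))\Lambda.$$
As $2a=2\rho>1$, the claim follows from (4.5), on choosing first $\eta$ and then $\delta$.

**Step 3: iteration.** Set $\delta'=\min(c_2^{t_0},c_2\delta)$, with $t_0$ from Lemma 3.3. Starting from $\Lambda\ge N$, inequality (4.9) keeps $\Lambda\ge\delta'N$ up to time $t_0$. Afterwards, while both states are typical, (4.9) preserves this bound when $\Lambda>\delta N$, and Step 2 preserves it otherwise.

Each sweep contributes a failure probability $O(\exp(-N^{0.3}))$, including that of an atypical state. Since $n^{1/7}=O(N^{2/7})=o(N^{0.3})$, a union bound proves Theorem 2.1(c). ∎

### 4.3 Arbitrary Markovian couplings

We prove Theorem 2.2(b). No independence between coupled coordinates is available here. Instead we find linear statistics of the next margins that concentrate around different values in the two chains. This forces the chains apart whatever the coupling.

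Define $\Psi_e(x)=\mathbb EM_e\{Z_rZ_i/(k+\theta_0)\}$. For a function $\sigma$ on the vertices, put
$$\mathcal G(\sigma)=\sum_e(\sigma_r+\sigma_i)\{\Psi_e(x)-\Psi_e(\tilde x)\}.$$
Let $\xi_v=\log(x_v/\tilde x_v)$ and $\xi_0=\log(k/\tilde k)$. Then $|\xi_v|$ is comparable to $|\Delta_v|/d$.

**Lemma 4.3.** *If $\max_v|\sigma_v|\le C$, every coupling of one sweep satisfies*
$$\Pr\{|\langle\sigma,\Delta'\rangle-\mathcal G(\sigma)|>t\}\le C\exp\{-ct^2/(Nd^2)\}.\tag{4.10}$$
*Moreover, for a value $V_e^\circ$ of $V_e$ between $x_rx_i/k$ and $\tilde x_r\tilde x_i/\tilde k$,*
$$\Psi_e(x)-\Psi_e(\tilde x)=V_e^\circ(\xi_r+\xi_i-\xi_0)+o(1)(|\xi_r|+|\xi_i|+|\xi_0|).\tag{4.11}$$

*Proof.* For (4.10), treat each chain separately. We may assume $t\le CNd$. Given $Z$, Hoeffding's inequality controls the deviation of $\langle\sigma,x'\rangle$ from its conditional mean. Replacing $S$ by its mean $k+\theta_0$ changes the conditional mean by at most $CNd\,|\log\{S/(k+\theta_0)\}|$. Both errors have tails at most $2\exp\{-ct^2/(Nd)\}$. What remains is a function of the $2N$ independent $Z_v$, each of which can change it by at most $Cd$. McDiarmid's inequality completes the bound.

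For (4.11), evaluate the two expectations under the gamma-sum coupling. The variable $\log(Z_v/\tilde Z_v)$ has mean $(1+O(1/d))\xi_v$. Its second moment is at most $C|\Delta_v|(|\Delta_v|+1)/d^2\le C\xi_v^2$, because $\Delta_v$ is an integer.

The difference between the two values of $M_e$ is the difference of their logarithmic arguments times the average of $V_e$ between them. This average is within $O(d^{-1/2})$ in $L^2$ of the corresponding average between $x_rx_i/k$ and $\tilde x_r\tilde x_i/\tilde k$, which we take as $V_e^\circ$. The Cauchy–Schwarz inequality gives (4.11). ∎

**Step 1: the distance shrinks by at most a constant factor.** Take $\sigma_r=\xi_r$ and $\sigma_i=\xi_i-\xi_0$. Let $\xi^\perp$ be $\xi$ centred on each side. By (4.2), both side averages $\bar\xi_R,\bar\xi_I$ lie within $C|\xi^\perp|/\sqrt N$ of $\xi_0$. Together with (3.1), this gives $|\sigma|\le C|\xi|$ and
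$$\sum_e(\sigma_r+\sigma_i)^2=d\{|\xi^\perp|^2+N(\bar\xi_R+\bar\xi_I-\xi_0)^2+o(|\xi|^2)\}\ge cd|\xi|^2.$$
By (3.3) and (4.11), $\mathcal G(\sigma)\ge cd|\xi|^2$. Inequality (4.10) and Cauchy–Schwarz now show that, from any pair of states,
$$|\Delta'|\ge c_3|\Delta|\quad\text{except with probability }C\exp\{-c|\Delta|^4/(Nd^4)\}.\tag{4.12}$$
The constant $c_3\in(0,1)$ is absolute. It depends only on $M_*$ and on the bounds $1-o(1)\le x_v/d\le3+o(1)$.

Since $\Lambda\le|\Delta|^2\le3d\Lambda$, we can fix an absolute constant $K\ge6$ with the following property. If $\Lambda\ge N$ initially and (4.12) holds at each sweep, then up to time $t_0=\lceil\log d\rceil$ we have $|\Delta|^2\ge Nd^{2-K}$ and $\Lambda\ge Nd^{-K}$. We now set $\gamma=\varepsilon/(4K+8)$.

**Step 2: small sets have few shared neighbours.** With probability $1-o(1)$, every set of $j\le5N/d^4$ vertices spans at most $3j/2$ edges. Indeed, the probability of failure is at most
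$$\sum_{1\le j\le5N/d^4}\Big(\frac{2eN}j\Big)^j\Big(\frac{ej\rho}6\Big)^{3j/2}\le\sum_{j\ge1}(Cd^{-1/2})^j=o(1).$$
Assume this property of the occupancy pattern.

Let $|U|\le N/d^4$, and let $U'$ be the set of vertices outside $U$ with at least two neighbours in $U$. A subset of $U'$ of size $j\le4|U|$ must satisfy $2j\le\frac32(|U|+j)$. Hence $|U'|\le3|U|$, and $U\cup U'$ spans at most $6|U|$ edges. Every other edge touching $U$ is *private*: it leads to a vertex outside $U$ with exactly one neighbour in $U$.

**Step 3: small distances do not shrink.** This step uses the principle that expanders nearly preserve the $\ell^1$ norm of sparse vectors (Berinde et al., 2008). Suppose that $Nd^{-K}\le\Lambda\le N/d^4$, and that each state has at most $Nd^{-K-2}$ atypical vertices. Let $U$ be the support of $\Delta$. Set $\sigma_v=\operatorname{sign}\Delta_v$ on $U$, copy this sign along each private edge, and set $\sigma=0$ elsewhere.

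We estimate $\mathcal G(\sigma)$ using (4.11) and (3.2).

- The terms involving $\xi_0=O(\Lambda/(Nd))$ occur on $O(d^2|U|)$ edges, and total $o(\Lambda)$.
- There are $O(\Lambda/d)$ edges touching a vertex that is atypical in either state. They also total $o(\Lambda)$.
- Among the remaining edges, those not touching $U$ have $\xi_r=\xi_i=0$.
- A remaining private edge from $v\in U$ contributes $(2a+O(\eta))|\Delta_v|/d$.
- The other remaining edges number at most $6|U|\le6\Lambda$. Each contributes $O(\eta)$, since $|\Delta_v|/d=O(\eta)$ at vertices typical in both states.

The same bounds show that the sum of $|\Delta_v|/d$ over the remaining private edges is $(1+O(\eta))\Lambda$. Therefore $\mathcal G(\sigma)\ge(2a-O(\eta))\Lambda$. Since $2a=16/15$ and $\Lambda'\ge\langle\sigma,\Delta'\rangle$, inequality (4.10) gives $\Lambda'\ge\Lambda$, except with probability $C\exp(-cNd^{-2K-2})$.

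**Step 4: iteration.** Step 1 keeps $\Lambda\ge Nd^{-K}$ up to time $t_0$. Afterwards, if $\Lambda>N/d^4$, then (4.12) gives $\Lambda'\ge c_3^2\Lambda/(3d)\ge Nd^{-K}$. Otherwise Step 3 preserves the bound, and its assumption on atypical vertices follows from Lemma 3.4 with $K+2$ in place of $K$.

The failure probability per sweep is at most $\exp(-Nd^{-2K-3})$. Since $n\sim3N^{1+\gamma}$ and $(2K+4)\gamma<\varepsilon$, we have $n^{1-\varepsilon}=o(Nd^{-2K-3})$. A union bound proves Theorem 2.2(b). ∎

## 5 Conclusions

Rapid mixing of the doubly conditional Gibbs sampler does not guarantee affordable Glynn–Rhee estimators. On the dense arrays of Theorem 2.1, the coupling of Bacallado et al. (2021) attains the best threshold available to coordinatewise couplings, and coupling the gamma variables as a block removes that threshold. On the sparse arrays of Theorem 2.2, where $\beta$ tends to one, no Markovian coupling is efficient. A long observed meeting time should therefore not, by itself, be read as evidence of poor mixing.

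Several questions remain open. We have not determined the meeting time of the gamma-sum coupling at $\rho=1/2$, and we have not optimized the exponent $1/7$. We do not know whether all Markovian couplings can fail when the sampler mixes rapidly and $\beta$ is fixed. Our arrays have nearly equal degrees, unlike data generated from the prior, and it would be useful to know whether discrepancies spread on such data too. Finally, the perfect sampler of Bacallado et al. (2021) couples a different auxiliary chain, and the bounds proved here do not apply to it.

## References

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. *Preprint arXiv:2410.00858*.

Bacallado, S., Favaro, S., Power, S. and Trippa, L. (2021). Perfect sampling of the posterior in the hierarchical Pitman–Yor process. *Bayesian Analysis*. doi:10.1214/21-BA1269.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proceedings of the Allerton Conference on Communication, Control, and Computing*.

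Bernard, E. P., Chanal, C. and Krauth, W. (2010). Damage spreading and coupling in Markov chains. *Europhysics Letters* **92**, 60004.

Biswas, N., Bhattacharya, A., Jacob, P. E. and Johndrow, J. E. (2022). Coupling-based convergence assessment of some Gibbs samplers for high-dimensional Bayesian regression with shrinkage priors. *Journal of the Royal Statistical Society Series B* **84**, 973–996.

Bou-Rabee, N., Cox, S. and Schieven, R. (2026). On couplings for kinetic Langevin diffusions. *Preprint arXiv:2605.31088*.

Ceriani, P. M., Pandolfi, A. and Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. *Preprint arXiv:2410.08939*.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. In *Proceedings of the Conference on Learning Theory*.

Glynn, P. W. and Rhee, C. H. (2014). Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability* **51A**, 377–389.

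Griffeath, D. (1975). A maximal coupling for Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **31**, 95–106.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society Series B* **82**, 543–600.

Kumar, V. S. A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures and Algorithms* **18**, 1–17.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics* **128**, 153–179.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer.

Rhee, C. H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**, 1026–1043.

Roberts, G. O. and Rosenthal, J. S. (2002). One-shot coupling for certain stochastic recursive sequences. *Stochastic Processes and their Applications* **99**, 195–208.

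Teh, Y. W. (2006). A hierarchical Bayesian language model based on Pitman–Yor processes. In *Proceedings of the International Conference on Computational Linguistics*, 985–992.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *Journal of the American Statistical Association* **101**, 1566–1581.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.
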